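\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\OO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\CVM}{\mathrm{CVM}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{A Universal Berry--Esseen Bound for the Cram\'er--von Mises Test under Random Censorship}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le\~ao and Ohashi proposed a Cram\'er--von Mises test of homogeneity for $J$ discrete right-censored populations, calibrated by a chi-squared series with estimated weights. They justified it asymptotically for fixed laws with finite second moments and converging sample proportions. We prove a finite-sample theorem which needs none of these assumptions. For log-rank, Tarone--Ware power and Harrington--Fleming $G^\rho$ weights, the true level differs from the nominal one by at most $C/\sqrt I$, where $I$ is a weighted expected number of observed failures. Stopping the statistic when one sample is exhausted adds an explicit exponential term, which is absent for two samples. The constant does not depend on the lifetime law, the censoring laws or the sample sizes. The bound extends to continuous and mixed laws, and its order cannot be improved.
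\end{abstract}

\noindent\emph{AMS subject classifications.} Primary 62G10, 62N03; secondary 60F05, 62E17.

\noindent\emph{Keywords.} Cram\'er--von Mises statistics, survival analysis, ties, Berry--Esseen bound, Gaussian coupling.

\tableofcontents

\section{Introduction}

Lifetimes are often recorded on a grid, and many of them are censored. The grid may be coarse or fine, the groups may have very different sizes, and a large study may contain few observed failures. A limit theorem for one fixed model does not say in which of these situations a test holds its level.

Suppose that population $q=1,\dots,J$ supplies $n_q$ lifetimes $W^q_i$ and independent censoring times $C^q_i$, and that one observes
\[
X^q_i=W^q_i\wedge C^q_i,\qquad \delta^q_i=\one\{W^q_i\le C^q_i\}.
\]
The hypothesis $H_0$ states that the $J$ lifetime laws coincide. The censoring laws are unknown and may differ. For integer-valued data, Le\~ao and Ohashi \cite{LO} test $H_0$ with
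\[
\CVM=\sum_r\sum_{s=1}^{J-1}\hat Q_{ss}(r)\,\LR_s(r)^2 ,
\]
where $\LR$ is the weighted log-rank process and $\hat Q(r)$ estimates the covariance of its $r$th increment. Their main result \cite[Theorem 5.1]{LO} concerns fixed laws and converging sample proportions. It gives a weighted chi-squared limit when the $X^q$ are integrable, and it justifies the estimated weights when the $X^q$ are square-integrable. It has no error bound.

The martingale theory behind such tests is due to Gill \cite{Gill} and Andersen et al.\ \cite{ABGK}. Asymptotically valid omnibus tests for continuous laws were given by Schumacher \cite{Sch} and by Fern\'andez and Rivera \cite{FR}, among others. The closest quantitative results are of two kinds. Koning \cite{K92,K94} proved probability inequalities for Gaussian approximations of the basic martingale and its integrals, and Cs\"org\H o \cite{Cs} obtained approximations of the hazard and product-limit processes without conditions on the censoring. Approximation in the supremum norm, however, costs at least a logarithm. Lai and Wang \cite{LW} obtained Edgeworth expansions which cover log-rank statistics in a fixed model.

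There is also a large theory of Gaussian approximation on balls and ellipsoids; see \cite{GZ} and the recent papers \cite{CD,NSSU,Zh}. It treats deterministic norms, and its dimension-free bounds typically require several eigenvalues to be bounded below. In our problem the process is nonlinear in the data, and the norm, the critical value and the horizon are all estimated. Moreover, all eigenvalues but one may be arbitrarily small.

Our main result (Theorem \ref{main}) shows that the $P$-value $\Pi$, computed from all the data, satisfies
\begin{equation}\label{intro}
|\PP(\Pi\le\alpha)-\alpha|\le C\,I^{-1/2}
\end{equation}
under $H_0$, uniformly in $\alpha\le\alpha_0<1$. One constant serves for all sample sizes, all lifetime laws and all censoring laws, whether discrete, continuous or mixed. For two samples with unit weight, a continuous lifetime and a common censoring law, $I$ is the expected number of observed failures in the smaller sample. The order in \eqref{intro} is attained. We know of no earlier bound of this kind for an omnibus test under unequal censoring, even for continuous lifetimes.

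The proof borrows two ideas. The first is that a Wasserstein bound for parts of a sum gives a Kolmogorov bound of the same order for the whole sum, because each part smooths the others. On the line this is expressed by Mattner's convolution inequality \cite{Mat}; the randomized concentration inequalities of Chen and Shao \cite{CS} are related. We divide the data into four blocks and bound every first-order error by terms which ignore one block. The second idea is the exchangeable-pair estimate of Bonis \cite{Bon} along the Ornstein--Uhlenbeck flow. We run that flow at a different speed in each coordinate, which removes the dimension from the bound. A coordinatewise coupling in Hilbert space has also been given by Ruan \cite{Ruan}.

Section \ref{model} describes the model and the test, and Section \ref{results} states the results. Sections \ref{pmain}--\ref{pK} contain their proofs. The lemmas used for the main theorem are proved in the Appendix.

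\section{The Discrete Censoring Model and the Test Statistic}\label{model}

Fix $J\ge2$ and put $n=\sum_qn_q$. The variables $W_i^q\in\{1,2,\dots\}$ and $C_i^q\in\{1,2,\dots,\infty\}$ are all independent, and their laws depend only on $q$. Let
\[
V_q(\ell)=\#\{i:X_i^q\ge\ell\},\qquad D_q(\ell)=\#\{i:X_i^q=\ell,\ \delta_i^q=1\},
\]
and let $V=\sum_qV_q$ and $D=\sum_qD_q$. We use the convention $0/0=0$. The pooled Kaplan--Meier estimator is $\hat S(\ell)=\prod_{k\le\ell}(1-D(k)/V(k))$. A process is \emph{predictable} if its value at $\ell$ is determined by the failures and censorings observed before $\ell$. The symbol $|\cdot|$ denotes the Euclidean or the operator norm.

Given a predictable weight $u$, define
\begin{gather*}
w_q(\ell)=u_\ell\Big(\one\{s=q\}-\frac{V_s(\ell)}{V(\ell)}\Big)_{s=1}^{J-1},\qquad
\LR(r)=\sum_{\ell\le r}\sum_{q=1}^Jw_q(\ell)D_q(\ell),\\
\hat Q=\sum_{q=1}^Jw_qw_q^T\,\frac{D_q(V_q-D_q)}{V_q},\qquad
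\CVM(d)=\sum_{r\le d}\sum_{s=1}^{J-1}\hat Q_{ss}(r)\LR_s(r)^2 .
\end{gather*}
A \emph{horizon} $d\in\{1,2,\dots,\infty\}$ is any function of the $J$ sample maxima $\max_iX_i^q$. The main examples are $d=\infty$ and $d^u=\min_q\max_iX_i^q$.

For a sequence $Q=(Q(\ell))_{\ell\le d}$ of nonnegative definite matrices of order $J-1$, put
\[
\Gamma(r)=\sum_{\ell\le r}Q(\ell),\qquad M(r)=\mathrm{diag}\big(Q_{ss}(r)^{1/2}\big).
\]
Let $\lambda(Q)=(\lambda_1\ge\lambda_2\ge\cdots)$ be the eigenvalues of the block matrix $(M(r)\Gamma(r\wedge r')M(r'))_{r,r'\le d}$. These are the covariance eigenvalues of a centred Gaussian process with independent increments of covariance $Q(\ell)$, for the squared norm $\sum_{r\le d}|M(r)x(r)|^2$.

Write $\hat\Gamma$ and $\hat\lambda$ for the objects built from $(\hat Q(\ell))_{\ell\le d}$. With independent standard normal $Z_j$, the $P$-value is
\[
\Pi_d=\PP\Big(\sum_j\hat\lambda_jZ_j^2>\CVM(d)\ \Big|\ \text{data}\Big).
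\]
It is unchanged when $u$ is multiplied by a positive constant.

\begin{remark}
The log-rank process, covariance estimator and statistic of \cite{LO} are $n^{-1/2}\LR$, $n^{-1}\hat Q$ and $n^{-2}\CVM(d^u)$. Categories without failures contribute nothing, and the estimated operator is always nonnegative. Hence $\Pi_{d^u}$ is exactly their $P$-value. If $J=2$, then $\hat Q$ vanishes after $d^u$, so $\Pi_{d^u}=\Pi_\infty$.
\end{remark}

Under $H_0$, let $S(\ell)=\PP(W>\ell)$ and $h_\ell=\PP(W=\ell)/\PP(W\ge\ell)$. Put
\[
g_\ell=h_\ell(1-h_\ell),\qquad v_q=\EE V_q,\qquad v=\EE V,\qquad m_q(\ell)=D_q(\ell)-h_\ell V_q(\ell).
\]
Given the past, the individuals at risk at $\ell$ fail independently with probability $h_\ell$. Since $\sum_qw_qV_q=0$, the process $\LR(r)=\sum_{\ell\le r}\sum_qw_q(\ell)m_q(\ell)$ is a martingale.

\section{The Level of the Cram\'er--von Mises Test}\label{results}

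Fix $\rho_1,\rho_2\ge0$, and let $(a_\ell)$ be any deterministic sequence with $|a_\ell|\le1$. We consider the weight $u$, with deterministic counterpart $\omega$, given by
\begin{equation}\label{weights}
u_\ell=a_\ell\Big(\frac{V(\ell)}n\Big)^{\rho_1}\hat S(\ell-1)^{\rho_2},\qquad
\omega_\ell=a_\ell\Big(\frac{v(\ell)}n\Big)^{\rho_1}S(\ell-1)^{\rho_2}.
\end{equation}
This includes the log-rank, Gehan, Tarone--Ware, Peto--Prentice and $G^\rho$ weights. The \emph{information} up to category $k$ is
\[
I_k=\sum_{\ell\le k}\omega_\ell^2\,g_\ell\,\nu_\ell,\qquad \nu_\ell=v(\ell)-\max_qv_q(\ell).
\]

\begin{theorem}\label{main}
Let $0<\alpha_0<1$. There is a constant $C=C(J,\rho_1,\rho_2,\alpha_0)$ with the following property. Under $H_0$, for all sample sizes, all lifetime and censoring laws, every weight \eqref{weights}, every horizon $d$ and every $1\le k\le\infty$,
\[
\sup_{0<\alpha\le\alpha_0}|\PP(\Pi_d\le\alpha)-\alpha|\le\frac C{\sqrt{I_k}}+\PP(d<k).
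\]
In particular, the error is at most $CI_\infty^{-1/2}$ for $d=\infty$, and also for $d=d^u$ when $J=2$. For $d=d^u$ and any $J$, it is at most
\[
\inf_{k<\infty}\Big\{CI_k^{-1/2}+\sum_qe^{-v_q(k)}\Big\}.
\]
\end{theorem}

Thus $\Pi_\infty$ is asymptotically uniform along every sequence of null models with $I_\infty\to\infty$.

In the setting of \cite{LO} the laws and $(a_\ell)$ are fixed. Their limit is nondegenerate only if some category $k$ has $a_k\ne0$, $0<h_k<1$ and $\min_q\PP(X^q\ge k)>0$. For that $k$, both $I_k$ and $\min_qv_q(k)$ are at least a constant times $\min_qn_q$. The level error of their test is therefore $O((\min_qn_q)^{-1/2})$, with no moment or balance condition.

When $a\equiv1$, the test depends only on the order and the ties of the data. It is then defined for real-valued times, by taking the distinct observed times as categories.

\begin{corollary}\label{general}
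Let $a\equiv1$. Let the common lifetime have any law on $(0,\infty)$, with cumulative hazard $H$, and let the censoring times have any laws on $(0,\infty]$. Put $v_q(t)=n_q\PP(X^q\ge t)$, $\nu=v-\max_qv_q$ and $\omega(t)=(v(t)/n)^{\rho_1}\PP(W\ge t)^{\rho_2}$. Then, with the same constant,
\[
\sup_{0<\alpha\le\alpha_0}|\PP(\Pi_\infty\le\alpha)-\alpha|\le C\Big(\int\omega^2\nu\,(1-\Delta H)\,dH\Big)^{-1/2}.
\]
\end{corollary}

The rate is optimal in the worst case, even among laws with infinitely many categories.

\begin{proposition}\label{lower}
Let $J=2$, $u\equiv1$ and $n_1=n_2$, without censoring. There is $c=c(\alpha_0)>0$ such that, for every large $n_1$, some lifetime law with support $\{1,2,\dots\}$ has $I_\infty=n_1/4+o(1)$ and
\[
\sup_{0<\alpha\le\alpha_0}|\PP(\Pi_\infty\le\alpha)-\alpha|\ge cI_\infty^{-1/2}.
\]
\end{proposition}

\begin{remark}
The constant in Theorem \ref{main} must depend on $J$. If every $n_q=1$ and $u\equiv1$, then $\hat Q\equiv0$ and the $P$-value is constant, while $I_1=(J-1)g_1$. We have not tried to evaluate the constant numerically.
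\end{remark}

The weights in \cite{LO} need only be bounded, predictable and convergent, at an unspecified speed. For that whole class we claim no rate, but an elementary argument removes both moment assumptions.

\begin{proposition}\label{classK}
Assume $H_0$ with fixed laws, and let $n_q\to\infty$ with $n_q/n$ convergent for each $q$. Let $u$ be predictable and uniformly bounded, and suppose that each $u_\ell$ converges in probability to a constant. Then $n^{-2}\CVM(d^u)$ converges in law to a series $\sum_j\lambda_jZ_j^2$ with $\sum_j\lambda_j<\infty$. The conditional law of $n^{-2}\sum_j\hat\lambda_jZ_j^2$ converges weakly, in probability, to the same limit.
\end{proposition}

\section{Proof of Theorem \ref{main}}\label{pmain}

Constants $c,C$ depend only on $J,\rho_1,\rho_2,\alpha_0$. We write $Y=\OO(y)$ if $\|Y\|_p\le C_py$ for every $p<\infty$, where $C_p$ depends only on $p$ and on these parameters.

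\subsection{Reduction and notation}

The case $k=\infty$ follows from finite $k$ by taking a limit. We may assume that $d$ is bounded, since $\Pi_{d\wedge N}=\Pi_d$ once $N$ exceeds all the observations. We may also assume that $I_k$ is larger than any given constant.

Divide the possible values $r\ge k$ of $d$ into the sets $\{r:2^jI_k\le I_r<2^{j+1}I_k\}$, $j\ge0$. Let $\mathcal R$ be a nonempty one, and put $K=\max\mathcal R$ and $\eps=I_K^{-1/2}$. It suffices to prove
\begin{equation}\label{goal}
|\PP(\Pi_d\le\alpha,\ d\in\mathcal R)-\alpha\PP(d\in\mathcal R)|\le C\eps .
\end{equation}
Indeed, these bounds sum to $CI_k^{-1/2}$, and the event $\{d<k\}$ contributes at most its probability. The last assertion of the theorem follows from $\PP(d^u<k)\le\sum_q\PP(V_q(k)=0)$. By monotonicity in $\alpha$, it is enough to prove \eqref{goal} for $\eps\le\alpha\le\alpha_0$.

Multiply $u$ and $\omega$ by $\eps$. Then $|u|,|\omega|\le\eps$, and $\mu_\ell=\omega_\ell^2g_\ell\nu_\ell$ is a probability measure on $\{1,\dots,K\}$. Since $\nu=\min_q(v-v_q)$, both $y=v$ and $y=\nu$ satisfy $y_{\ell+1}\le(1-h_\ell)y_\ell$. Therefore
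\begin{equation}\label{tele}
h_\ell y_\ell\le y_\ell-y_{\ell+1},\qquad
\frac{h_\ell}{(1-h_\ell)y_\ell}\le\frac1{y_{\ell+1}}-\frac1{y_\ell},
\end{equation}
the second inequality holding when $y_{\ell+1}>0$. The first gives $\mu[\ell,K]\le\eps^2\nu_\ell$. Hence, for nonincreasing $f\ge0$,
\begin{equation}\label{mu}
\sum_\ell\mu_\ell f(\eps^2\nu_\ell)\le\int_0^1f(t)\,dt .
\end{equation}

Let $\ell_0$ be the last $\ell\le K$ with $\nu_\ell\ge\eps^{-1/2}$. It exists because $\nu_1\ge\eps^{-2}$, and $\mu(\ell_0,K]\le\eps^{3/2}$. For $\ell\le\ell_0$, define $\bar w_q$ like $w_q$, with $(\omega,v_s,v)$ in place of $(u,V_s,V)$. Set $\bar w_q=0$ after $\ell_0$, and put
\[
L(r)=\sum_{\ell\le r}\sum_q\bar w_qm_q,\qquad Q=g\sum_q\bar w_q\bar w_q^Tv_q,\qquad
|x|_d^2=\sum_{r\le d}\sum_sQ_{ss}(r)x_s(r)^2 .
\]
For a fixed value of $d$, let $\mathcal H_d$ be the finite-dimensional Hilbert space defined by $|\cdot|_d$. The covariance operator $\Sigma_d$ of $L$ in $\mathcal H_d$ has eigenvalues $\lambda((Q(\ell))_{\ell\le d})$.

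For $\ell\le\ell_0$ and $p_q=v_q/v$ we have
\begin{equation}\label{basic}
|\bar w_q|\le2|\omega|(1-p_q),\qquad (1-p_q)v_q\le\nu,\qquad \mu_\ell/2\le\tr Q(\ell)\le2\mu_\ell .
\end{equation}
To see the last claim, note that $\tr Q=\omega^2gv\sum_{s<J}p_s(1-p_s)$. This sum is at least half of the full sum $1-\sum_qp_q^2$, which lies between $\nu/v$ and $2\nu/v$.

Finally, divide each sample into four parts of sizes $\lfloor n_q/4\rfloor$ or $\lceil n_q/4\rceil$. The $b$th parts of the $J$ samples form \emph{block} $b$. A superscript $b$ denotes the contribution of this block, so that $L=\sum_{b=1}^4L^b$.

\subsection{Four lemmas}

\begin{lemma}\label{lin}
We have $\max_r|L^b(r)|=\OO(1)$. There are variables $Y_b=\OO(\eps)$, each a function of the data outside block $b$, such that outside an event of probability $C\eps$,
\[
\max_{r\le K}\big|\CVM(r)-|L|_r^2\big|+\max_{r\le K}|\hat\Gamma(r)-\Gamma(r)|\le\sum_bY_b .
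\]
\end{lemma}

For finite sequences, padded with zeros, put
\[
\eta(\lambda,\lambda')=\Big|\sum_j(\lambda_j-\lambda_j')\Big|+\Big(\sum_j(\lambda_j-\lambda_j')^2\Big)^{1/2}.
\]

\begin{lemma}\label{spec}
Let $Q,Q'$ be any sequences of nonnegative definite matrices of order $J-1$, of the same finite length, with total traces $\tau,\tau'$. Then
\[
\lambda_1(Q)\ge c\tau^2,\qquad\lambda_j(Q)\le C\tau^2j^{-2},\qquad
\eta(\lambda(Q),\lambda(Q'))\le C(\tau+\tau')\max_r|\Gamma(r)-\Gamma'(r)| .
\]
\end{lemma}

\begin{lemma}\label{coup}
On an extension of the probability space there are $\sigma$-fields $\mathcal M$ and $\mathcal B_1,\dots,\mathcal B_4\supset\mathcal M$, and random vectors $G^1,\dots,G^4$, with these properties.
\begin{enumerate}
\item[(a)] The horizon $d$ is $\mathcal M$-measurable, and the $\mathcal B_b$ are independent given $\mathcal M$.
\item[(b)] The data of block $b$ and $G^b$ are $\mathcal B_b$-measurable. Given $\mathcal M$, the vector $G^b$ has law $N(0,\Sigma_d/4)$ on $\mathcal H_d$.
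\item[(c)] With $G=\sum_bG^b$, we have $\big||L|_d^2-|G|_d^2\big|\le\sum_bY_b$, where $Y_b$ is measurable for $\bigvee_{b'\ne b}\mathcal B_{b'}$ and $\|Y_b\|_{3/2}\le C\eps$.
\end{enumerate}
\end{lemma}

Let $\mathcal A$ be the convex set of finite nonnegative sequences with $\lambda_1\ge1/A$ and $\lambda_j\le Aj^{-2}$ for all $j$. Put $F(z)=\sum_j\lambda_jz_j^2$. Let $c_\alpha(\lambda)$ be the upper $\alpha$-quantile of $F(Z)$, where $Z$ is standard Gaussian.

\begin{lemma}\label{gauss}
Let $\lambda,\lambda'\in\mathcal A$, $0<\alpha\le\alpha_0$ and $\beta=\log(e^2/\alpha)$. The following hold with constants depending only on $A$ and $\alpha_0$.
\begin{enumerate}
\item[(a)] $c\beta\le c_\alpha(\lambda)\le C\beta$.
\item[(b)] $|c_\alpha(\lambda)-c_\alpha(\lambda')|\le C\beta^5\eta(\lambda,\lambda')$.
\item[(c)] If $Z=Z'/2+Z''$, where $Z'$ is standard Gaussian and independent of $(Z'',Y)$, then
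\[
\PP\big(|F(Z)-c_\alpha(\lambda)|\le Y\le c_\alpha(\lambda)/2\big)\le C\beta^{-5}\|Y\|_{3/2}.
\]
\end{enumerate}
\end{lemma}

\subsection{Proof of (\ref{goal})}

Work on $\{d\in\mathcal R\}$, and let $\lambda$ be the spectrum of $\Sigma_d$. By \eqref{basic}, $1/8\le\tr\Gamma(d)\le2$. Lemma \ref{lin} and Markov's inequality give $1/16\le\tr\hat\Gamma(d)\le3$ outside an event of probability $C\eps$. By Lemma \ref{spec}, both $\lambda$ and $\hat\lambda$ then lie in $\mathcal A$, with $A=A(J)$. In particular, $\Pi_d\le\alpha$ is equivalent to $\CVM(d)\ge c_\alpha(\hat\lambda)$.

Lemmas \ref{lin}, \ref{spec}, \ref{coup} and \ref{gauss}(b) show that, outside an event of probability $C\eps$,
\[
\big|\CVM(d)-|G|_d^2\big|+|c_\alpha(\hat\lambda)-c_\alpha(\lambda)|\le\beta^5\sum_bY_b .
\]
Here $\|Y_b\|_{3/2}\le C\eps$, and $G^b$ is independent of $(Y_b,G-G^b)$ given $\mathcal M$. If this inequality holds and exactly one of the events $\{\Pi_d\le\alpha\}$ and $\{|G|_d^2\ge c_\alpha(\lambda)\}$ occurs, then
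\begin{equation}\label{shell}
\big||G|_d^2-c_\alpha(\lambda)\big|\le4\beta^5Y_b\quad\text{for some }b.
\end{equation}

Since $\beta\le\log(e^2/\eps)$, the event $4\beta^5Y_b>c_\alpha(\lambda)/2$ has probability at most $C(\beta^4\eps)^{3/2}\le C\eps$. On its complement, apply Lemma \ref{gauss}(c) given $\mathcal M$. Take for $Z$ and $Z'$ the standardized coordinates of $G$ and $2G^b$ in an eigenbasis of $\Sigma_d$. By Jensen's inequality, \eqref{shell} has probability at most
\[
C\eps+C\sum_b\EE\Big[\EE\big(Y_b^{3/2}\mid\mathcal M\big)^{2/3}\Big]\le C\eps .
\]
Finally, $\PP(|G|_d^2\ge c_\alpha(\lambda)\mid\mathcal M)=\alpha$ on $\{d\in\mathcal R\}$. This proves \eqref{goal} and the theorem. \qed

\section{Proof of Corollary \ref{general}}

Replace every lifetime and censoring time $t$ by $\lceil2^jt\rceil$. Almost surely, the order and the ties of these finitely many times are preserved for all large $j$. The $P$-value of the discretized data is therefore eventually equal to $\Pi_\infty$.

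Put $\nu^C(t)=\min_q\sum_{q'\ne q}n_{q'}\PP(C^{q'}\ge t)$. The integral in the corollary equals
\[
\EE\big[\omega(W)^2\nu^C(W)(1-\Delta H(W))\big],
\]
and the same formula gives $I_\infty$ in each discretized model. The cell $((\ell-1)2^{-j},\ell2^{-j}]$ containing $t$ decreases to $\{t\}$. Hence the three bounded factors converge almost surely to those of the original model. Apply Theorem \ref{main} and let $j\to\infty$. \qed

\section{Proof of Proposition \ref{lower}}

Write $N=n_1$, and first let $W$ be uniform on $\{1,2\}$. Only $\hat Q(1)$ can be nonzero. The variables $D_q=D_q(1)$ are independent binomial $(N,1/2)$, and
\[
\LR(1)=\frac{D_1-D_2}2,\qquad\hat Q(1)=\sum_{q=1}^2\frac{D_q(N-D_q)}{4N}.
\]
When $\hat Q(1)>0$ we have $\Pi_\infty=2\Phi(-|\LR(1)|/\hat Q(1)^{1/2})$, where $\Phi$ is the normal distribution function.

Fix $z>0$ with $2\Phi(-z)<\alpha_0$, and let $j=\lceil z\sqrt{N/2}\rceil$. By the local limit theorem, the event
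\[
\{|D_2-N/2|\le\sqrt N,\ D_1-D_2=j\}
\]
has probability at least $cN^{-1/2}$. On it, $\hat Q(1)=N/8+O(1)$, so $\Pi_\infty=2\Phi(-j\sqrt{2/N})+O(1/N)$. Thus $\Pi_\infty$ puts mass at least $cN^{-1/2}$ on a subinterval of $(0,\alpha_0)$ of length $O(1/N)$. This gives the lower bound.

Now replace the law of $W$ by one with full support, at total variation distance at most $N^{-3}$. Probabilities change by $O(N^{-2})$, and $I_\infty=N\sum_\ell\PP(W=\ell)(1-h_\ell)=N/4+o(1)$. \qed

\section{Proof of Proposition \ref{classK}}\label{pK}

Let $\bar d=\sup\{\ell:\min_q\PP(X^q\ge\ell)>0\}$. Then $d^u\le\bar d$ almost surely, and $\PP(d^u\ge k)\to1$ for each finite $k\le\bar d$.

For such $k$, the vector $n^{-1/2}(m_q(\ell))_{q\le J,\ell\le k}$ is a normalized sum of independent bounded vectors, and its coordinates are uncorrelated. Each $w_q(\ell)$ converges in probability to a constant, and $\hat Q(\ell)/n$ converges to the limiting covariance $Q_\infty(\ell)$ of $n^{-1/2}\Delta\LR(\ell)$. The central limit theorem gives both assertions for the horizon $k$. This settles the case $\bar d<\infty$.

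If $\bar d=\infty$, use the bound
\[
\EE\tr\hat Q(\ell)+\EE|\Delta\LR(\ell)|^2\le Ch_\ell v(\ell)\le Cn\PP(W=\ell),
\]
where $C$ also depends on the bound for $u$. It shows that $\sum_\ell\tr Q_\infty(\ell)<\infty$. By Doob's inequality, $n^{-1}\sup_r|\LR(r)|^2$ is bounded in probability. Moreover,
\[
0\le\CVM(d^u)-\CVM(d^u\wedge k)\le\sup_r|\LR(r)|^2\sum_{\ell>k}\tr\hat Q(\ell).
\]
After division by $n^2$, the right side tends to zero in probability as $k\to\infty$, uniformly in $n$. The same estimate holds for the Gaussian processes with increment covariances $\hat Q/n$ and $Q_\infty$. Letting $k\to\infty$ proves both assertions, with $\lambda=\lambda(Q_\infty)$. \qed

\section{Appendix}

\subsection{Proof of Lemma \ref{lin}}

For a process $N$, write $N^*=\max_r|N(r)|$ and $[N]=\sum_\ell|\Delta N(\ell)|^2$. Suppose that $\Delta N=fm_B$, where $f$ is predictable and $m_B=D_B-hV_B$ is formed from a fixed set $B$ of individuals. Then, for $p\ge2$,
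\begin{equation}\label{BR}
\|N^*\|_p+\|[N]^{1/2}\|_p\le C_p\Big(\Big\|\sum_\ell|f|^2gV_B\Big\|_{p/2}^{1/2}+\|f^*\|_p\Big).
\end{equation}
For $N^*$ this is the Burkholder--Rosenthal inequality \cite[Theorem 21.1]{Bur}, applied after revealing the individuals of each category one at a time. The bound for $[N]$ then follows from Burkholder's square function inequality.

Steps 1--4 concern only $\ell\le\ell_0$. There $v\ge\nu\ge\eps^{-1/2}$, and \eqref{mu} gives
\begin{equation}\label{sums}
\sum\mu\nu^{-1/2}\le2\eps,\qquad\sum\omega^2g=\sum\mu\nu^{-1}\le2\eps^{5/4},\qquad
\sum\mu\nu^{-2}\le\eps^{5/8}\sum\mu\nu^{-3/4}\le4\eps^{17/8}.
\end{equation}
Write $y=\OO^*(v^{-s})$ if $\max_{\ell\le r}|y(\ell)|=\OO(v(r)^{-s})$, uniformly in $r\le\ell_0$. Note that $V(\ell)=\OO(v(\ell))$.

\medskip\noindent\emph{Step 1: the weights.}
Condition on $V_B(\ell)$ and use the Dvoretzky--Kiefer--Wolfowitz inequality and binomial moment bounds. This gives
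\[
\max_{k\ge\ell}|V_B(k)-\EE V_B(k)|=\OO\big(1+(\EE V_B(\ell))^{1/2}\big).
\]
Apply this on each stretch $\{2^j\le v<2^{j+1}\}$ and sum a geometric series. It follows that $z_q=(V_q-v_q)/v$, $1\le q\le J$, and its block parts $z_q^b$ are $\OO^*(v^{-1/2})$.

With $m=\sum_qm_q$, put
\[
z_0(\ell)=\sum_{k<\ell}\frac{m(k)}{(1-h_k)v(k)},\qquad
x_k=\frac{m(k)\one\{V(k)\ge v(k)/2\}}{(1-h_k)V(k)}\quad(k<\ell_0).
\]
For $k<\ell$ we have $(1-h_k)v(k)\ge v(\ell)$. We also have $|\one\{V\ge v/2\}v/V-1|\le2|V-v|/v$. Hence \eqref{BR} and \eqref{tele} give
\[
z_0^b=\OO^*(v^{-1/2}),\qquad
t(\ell):=\sum_{k<\ell}x_k^2+\Big|\sum_{k<\ell}x_k-z_0(\ell)\Big|=\OO^*(v^{-1}).
\]
Let $z=(z_0,\dots,z_J)$ and $\varrho(\ell)=\max_{k\le\ell}(|z(k)|^2+t(k))$. This process is predictable and $\OO^*(v^{-1})$. The event $\mathcal G=\{\varrho(\ell_0)\le1/(4J)\}$ satisfies $\PP(\mathcal G^c)\le Cv(\ell_0)^{-2}\le C\eps$.

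Where $\varrho(\ell)\le1/(4J)$, we have $V\ge v/2$ up to $\ell$, and
\[
\frac{\hat S(\ell-1)}{S(\ell-1)}=\prod_{k<\ell}(1-x_k)=e^{-z_0+O(\varrho)},\qquad
\frac Vv=1+\sum_{q\ge1}z_q,\qquad\frac{V_s}V=\frac{p_s+z_s}{1+\sum_{q\ge1}z_q}.
\]
Taylor's formula gives $w_q=\bar w_q+\omega\,\mathsf D_qz+\omega\,O(\varrho)$, with bounded deterministic matrices $\mathsf D_q(\ell)$. Let $e_q$ be this $O(\varrho)$ remainder where $\varrho(\ell)\le1/(4J)$, and zero elsewhere. Put $y_q^b=\mathsf D_qz^b$. On $\mathcal G$ we then have $|w_q|\le C|\omega|$, and $w_q$ equals the predictable process
\begin{equation}\label{wt}
\tilde w_q=\bar w_q+\omega\sum_by_q^b+\omega e_q,\qquad y_q^b=\OO^*(v^{-1/2}),\quad e_q=\OO^*(v^{-1}).
\end{equation}
The process $y_q^b$ depends only on block $b$.

\medskip\noindent\emph{Step 2: the log-rank process.}
On $\mathcal G$, $\LR=L+\sum_{b,b'}L^{bb'}+R$, where
\[
\Delta L^{bb'}=\omega\sum_qy_q^bm_q^{b'},\qquad\Delta R=\omega\sum_qe_qm_q .
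\]
By \eqref{basic}, $|\bar w_q|^2V_q=\OO(\omega^2\nu)$. Thus \eqref{BR} and \eqref{sums} give $(L^b)^*=\OO(1)$ and $R^*=\OO(\eps^{17/16})$.

Let $\psi_\ell=(1\wedge\eps^2\nu_\ell)^{1/4}$. This sequence is nonincreasing and at least $\eps^{3/8}$, and
\[
\sum\psi^2\omega^2g\le\eps\sum\mu\nu^{-1/2}\le2\eps^2.
\]
By \eqref{BR}, the martingale with increments $\psi\Delta L^{bb'}$ has maximum $\OO(\eps)$. Summation by parts yields
\begin{equation}\label{quad}
(\psi L^{bb'})^*=\OO(\eps),\qquad(L^{bb'})^*=\OO(\eps^{5/8}).
\end{equation}

\medskip\noindent\emph{Step 3: the covariance estimator.}
We use the identity
\[
D_q(V_q-D_q)/V_q=gV_q+(1-2h)m_q-m_q^2/V_q.
\]
On $\mathcal G$ it gives $\hat Q-Q=\sum_b\Delta N^b+\Delta N'+A_1-A_2$, where
\begin{align*}
\Delta N^b&=(1-2h)\sum_q\bar w_q\bar w_q^Tm_q^b,&
\Delta N'&=(1-2h)\sum_q(\tilde w_q\tilde w_q^T-\bar w_q\bar w_q^T)m_q,\\
A_1&=g\sum_q(\tilde w_q\tilde w_q^TV_q-\bar w_q\bar w_q^Tv_q),&
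A_2&=\sum_qw_qw_q^Tm_q^2/V_q .
\end{align*}
By \eqref{BR} and \eqref{sums}, the maximum and the square function are $\OO(\eps)$ for $N^b$, and $\OO(\eps^{5/4})$ for $N'$. Taking $f=\omega V_q^{-1/2}\one\{V_q>0\}$ in \eqref{BR} gives $\one_{\mathcal G}\sum_\ell|A_2|=\OO(\eps^{5/4})$.

Next, by \eqref{wt},
\[
|A_1|\le g\sum_{q,b}\Big(|\bar w_q|^2|V_q^b-v_q^b|+2|\omega||\bar w_q||y_q^b|v_q\Big)+\OO(\omega^2g).
\]
Each term in parentheses is $\OO(\omega^2\nu^{1/2})$ by \eqref{basic}. By \eqref{sums},
\[
\sum_\ell|A_1|\le\sum_bA^b+\OO(\eps^{5/4}),
\]
where $A^b=\OO(\eps)$ depends only on block $b$. Consequently, on $\mathcal G$,
\begin{equation}\label{Gam}
(\hat\Gamma-\Gamma)^*\le\sum_b\big((N^b)^*+A^b\big)+\OO(\eps^{5/4}).
\end{equation}

By \eqref{mu}, $\sum\tr Q/\psi\le C$. Summation by parts and \eqref{Gam} give $\one_{\mathcal G}\sum\tr(\hat Q-Q)/\psi=\OO(\eps^{5/8})$. After removing from $\mathcal G$ an event of probability $C\eps$, we may therefore assume that $\sum\tr\hat Q/\psi\le C$ on $\mathcal G$.

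\medskip\noindent\emph{Step 4: the statistic.}
By Step 2 and the last bound, on $\mathcal G$ and for all $r\le\ell_0$,
\begin{equation}\label{T1}
\Big|\CVM(r)-\sum_{\ell\le r}\sum_s\hat Q_{ss}L_s^2\Big|\le C\sum_{b,b',b''}(L^{b''})^*(\psi L^{bb'})^*+\OO(\eps^{17/16}).
\end{equation}
For scalar martingales $N,U,U'$ starting from zero,
\[
\Delta N\,UU'=\Delta N\,U_-U'_-+\Delta N(\Delta U\,U'+U_-\Delta U'),
\]
where $U_-(\ell)=U(\ell-1)$. Suppose that $[N]^{1/2}=\OO(y)$ and that $U$ and $U'$ have maxima $\OO(1)$. Burkholder's inequalities and Cauchy--Schwarz show that the partial sums of the left side have maximum $\OO(y)$. With Step 3 this gives, on $\mathcal G$,
\begin{align}
\Big|\sum_{\ell\le r}\sum_s(\hat Q-Q)_{ss}L_s^2\Big|
&\le\sum_{b,b',b'',s}\max_{r'}\Big|\sum_{\ell\le r'}\Delta N^b_{ss}L_s^{b'}L_s^{b''}\Big|\notag\\
&\quad+C\sum_{b,b'}A^b\big((L^{b'})^*\big)^2+\OO(\eps^{5/4}).\label{T2}
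\end{align}
The remainders do not depend on $r$. Every other term on the right of \eqref{Gam}, \eqref{T1} and \eqref{T2} is $\OO(\eps)$ and involves at most three blocks.

\medskip\noindent\emph{Step 5: the categories $\ell_0<\ell\le K$.}
Suppose that $\ell_0<K$. Let $B$ consist of all populations except one which maximizes $v_q(\ell_0+1)$. Sums now run over $(\ell_0,K]$. We have $\sum D_B\le V_B(\ell_0+1)=\OO(\eps^{-1/2})$. For $T=\sum hV_B=\sum D_B-\sum m_B$, inequality \eqref{BR} gives
\[
\|T\|_p\le C_p\big(\eps^{-1/2}+\|T\|_p^{1/2}\big),
\]
so $T=\OO(\eps^{-1/2})$. Moreover,
\[
\sum_q|w_q|^2V_q\le\eps^2V\Big(1-\sum_q(V_q/V)^2\Big)\le2\eps^2V_B,\qquad
\tr\hat Q\le\sum_q|w_q|^2(hV_q+m_q).
\]
By \eqref{BR}, $\max_{\ell_0<r\le K}|\LR(r)-\LR(\ell_0)|=\OO(\eps^{3/4})$ and $\sum\tr\hat Q=\OO(\eps^{3/2})$. On $\mathcal G$, these categories therefore change $\CVM$ and $\hat\Gamma$ by $\OO(\eps^{3/2})$.

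All the remainders are $\OO(\eps^{17/16})$. By Markov's inequality with $p=16$, they are at most $\eps$ outside an event of probability $C\eps$. Assigning each remaining term to a block which it does not involve completes the proof. \qed

\subsection{Proof of Lemma \ref{spec}}

For the first two claims assume $\tau>0$, and let $G$ be the Gaussian process which defines $\lambda(Q)$. Choose $s$ with $\tau_s=\sum_rQ_{ss}(r)\ge\tau/J$. Testing the covariance on the function which is constant in coordinate $s$ and zero in the others gives
\[
\lambda_1\ge\tau_s^{-1}\sum_\ell Q_{ss}(\ell)\Big(\sum_{r\ge\ell}Q_{ss}(r)\Big)^2\ge\tau_s^2/3.
\]

For an integer $k\ge1$, the level sets of $\lfloor k\tr\Gamma(r)/\tau\rfloor$ form at most $k+1$ intervals. Replace $G$ on each interval by its value at the first point. The mean squared error is at most $\tau^2/k$. Hence $\sum_{j>(J-1)(k+1)}\lambda_j\le\tau^2/k$. Since the $\lambda_j$ decrease and have sum at most $\tau^2$, the second claim follows.

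For the third claim, put $\Delta=\max_r|\Gamma(r)-\Gamma'(r)|$. Consider the block matrix
\[
\mathsf R=\big(M(r)Q'(\ell)^{1/2}\one\{\ell\le r\}\big)_{r,\ell},
\]
where $M$ is built from $Q$. The blocks of $\mathsf{RR}^T$ are $M(r)\Gamma'(r\wedge r')M(r')$. This matrix differs from the one defining $\lambda(Q)$ by at most $\tau\Delta$, both in trace and in Hilbert--Schmidt norm.

The matrix $\mathsf R^T\mathsf R$ has the same spectrum as $\mathsf{RR}^T$, and its blocks are
\[
Q'(\ell)^{1/2}\Big(\sum_{r\ge\ell\vee\ell'}M(r)^2\Big)Q'(\ell')^{1/2}.
\]
Replacing $M$ by $M'$ changes it by at most $2\tau'\Delta$ in both senses, and produces a matrix with spectrum $\lambda(Q')$. Two applications of the Hoffman--Wielandt inequality finish the proof. \qed

\subsection{A weighted transport inequality}

The next lemma adapts the argument of Bonis \cite[Section 4.2]{Bon}. The truncated exchangeable pair and the identity \eqref{pair} are his; the modification is the choice of speeds.

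\begin{lemma}\label{transport}
Let $\xi_i$ be finitely many independent centred vectors in $\mathbb R^k$, each taking finitely many values, and suppose that $\xi=\sum_i\xi_i$ has identity covariance. Let $\sigma=\mathrm{diag}(\sigma_j)$ be positive definite, and put $|x|_\sigma^2=\sum_j\sigma_jx_j^2$ and $M_6=\sum_i\EE|\xi_i|_\sigma^6$. Then $\xi$ can be coupled with a standard Gaussian vector $Z$ so that
\[
\EE|\sigma(\xi-Z)|^2\le C(M_6\tr\sigma)^{1/2},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $\gamma$ be an independent standard Gaussian vector, and put
\[
E_t=e^{-t\sigma^{-1}},\qquad B=E_t(\mathrm{Id}-E_t^2)^{-1/2},\qquad Y_t=E_t\xi+(\mathrm{Id}-E_t^2)^{1/2}\gamma .
\]
Then $|Bx|^2\le|x|_\sigma^2/(2t)$. The laws of $Y_t$ solve the continuity equation with velocity
\[
b_t(y)=\EE[\dot Y_t\mid Y_t=y]=-\sigma^{-1}E_t\,\EE[\xi-B\gamma\mid Y_t=y].
\]
As $\xi$ takes finitely many values, $b_t$ is smooth and globally Lipschitz, locally uniformly in $t>0$. Hence the solution $\tilde Y_t$ of $\dot y=b_t(y)$, started from $Y_{t_0}$ at a time $t_0>0$, has the law of $Y_t$; see \cite[Section 8.1]{AGS}.

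Let $\xi_i'$ be independent copies of the $\xi_i$, and put
\[
\Delta_i=\xi_i'-\xi_i,\qquad\chi_i=\one\{|B\Delta_i|\le1\},\qquad
\mathcal E_i=e^{\langle B\Delta_i,\gamma\rangle-|B\Delta_i|^2/2}.
\]
A Gaussian shift, followed by the exchange of $\xi_i$ and $\xi_i'$, gives for bounded $f$
\begin{equation}\label{pair}
\EE[\Delta_i\chi_i\mathcal E_if(Y_t)]=\EE[\Delta_i\chi_if(Y_t+E_t\Delta_i)]=-\EE[\Delta_i\chi_if(Y_t)].
\end{equation}
Set $\Theta_i=\frac12\chi_i(\mathcal E_i+1)-1$. Since $\EE[\sum_i\Delta_i\mid\xi,\gamma]=-\xi$, identity \eqref{pair} shows that $\EE[\xi\mid Y_t]=\EE[\sum_i\Delta_i\Theta_i\mid Y_t]$. Also $\sum_i\EE\Delta_i\Delta_i^T=2\,\mathrm{Id}$. Therefore $\EE[\xi-B\gamma\mid Y_t]=\EE[\Xi+\Xi'\mid Y_t]$, where
\[
\Xi=\sum_i\big(\Delta_i\Theta_i-\EE[\Delta_i\Theta_i\mid\gamma]\big),\qquad
\Xi'=\sum_i\EE\big[\Delta_i\big(\Theta_i-\tfrac12\langle B\Delta_i,\gamma\rangle\big)\mid\gamma\big].
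\]

The terms of $\Xi$ are independent given $\gamma$, and $\EE[\Theta_i^2\mid\Delta_i]\le C|B\Delta_i|^2$. So for each coordinate $j$,
\[
\EE\,\Xi_j^2\le Ct^{-1}\sum_i\EE\Delta_{ij}^2|\Delta_i|_\sigma^2 .
\]
Since $\Delta_i$ is symmetric, its multiplier in $\Xi'$ may be replaced by the odd part
\[
\Theta_i^o=\tfrac12\big(\chi_ie^{-|B\Delta_i|^2/2}\sinh\langle B\Delta_i,\gamma\rangle-\langle B\Delta_i,\gamma\rangle\big).
\]
With $x=|B\Delta_i|^2$, the quantity $4\EE[(\Theta_i^o)^2\mid\Delta_i]$ equals $\sinh x-x$ if $x\le1$, and $x$ otherwise. In both cases it is at most $x^3$. The coordinates of $\Delta_i/\sqrt2$ are orthonormal for the measure $\sum_i\EE$. Bessel's inequality therefore gives
\[
\EE|\Xi'|^2\le2\sum_i\EE(\Theta_i^o)^2\le CM_6t^{-3}.
\]

These bounds show that $\tilde Y_t$ converges in $L^2$ as $t\to\infty$. Its limit $Z$ is standard Gaussian. Apply Minkowski's inequality to the contribution of $\Xi$ coordinate by coordinate, using $\int_0^\infty e^{-t/\sigma_j}t^{-1/2}dt=\sqrt{\pi\sigma_j}$. Apply it to the contribution of $\Xi'$ as a vector. We obtain
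\[
\EE|\sigma(Z-Y_{t_0})|^2\le C\sum_i\EE|\Delta_i|_\sigma^4+CM_6/t_0 .
\]
By Cauchy--Schwarz, the sum is at most $C(M_6\tr\sigma)^{1/2}$. Finally,
\[
\EE|\sigma(Y_{t_0}-\xi)|^2=2\sum_j\sigma_j^2(1-e^{-t_0/\sigma_j})\le2t_0\tr\sigma.
\]
Choose $t_0=(M_6/\tr\sigma)^{1/2}$.
\end{proof}

\subsection{Proof of Lemma \ref{coup}}

In Steps 1 and 2 the value of $d$ is fixed. No constant depends on it.

\medskip\noindent\emph{Step 1: the contribution of one individual.}
We have $L=\sum_i\zeta_i$ with independent centred terms. For an individual $i$ of population $q$,
\[
\zeta_i(r)=\sum_{\ell\le r}\bar w_q(\ell)\big(\one\{X_i=\ell,\delta_i=1\}-h_\ell\one\{X_i\ge\ell\}\big).
\]
This consists of at most one jump, of size at most $2\eps$, and a drift whose increments are bounded by those of $2T$, where $T(r)=\sum_{\ell\le r}|\omega_\ell|h_\ell$.

We bound $T(r)$ for $r\le\ell_0$. By Cauchy--Schwarz and \eqref{tele}, the categories with $\nu_{\ell+1}\ge\eps^{-2}$ contribute at most
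\[
\Big(\sum\mu_\ell\Big)^{1/2}\Big(\sum\frac{h_\ell}{(1-h_\ell)\nu_\ell}\Big)^{1/2}\le\eps.
\]
The next category and the category $r$ contribute at most $\eps$ each. For the others, use $h_\ell\le\log(\nu_\ell/\nu_{\ell+1})$. Hence $T(r)\le\eps(3+\log_+(1/(\eps^2\nu_r)))$, and \eqref{mu} gives $\sum_{r\le\ell_0}\mu_rT(r)^4\le C\eps^4$.

For an integer $k\ge1$, the pair
\[
\big(\lfloor k\mu[1,r]\rfloor,\ \lfloor\sqrt k\,T(r)/\eps\rfloor\wedge k\big)
\]
is constant on each of at most $2k+1$ intervals covering $\{1,\dots,\ell_0\}$. Let $\mathcal S_k\subset\mathcal H_d$ be the space of step functions on these intervals. Then
\begin{equation}\label{approx}
\dim\mathcal S_k\le Ck,\qquad|\zeta_i|_d\le C\eps,\qquad\dist(\zeta_i,\mathcal S_k)^2\le C\eps^2/k .
\end{equation}
To check the last bound, freeze $\zeta_i$ at the first point of each interval. The jump causes an error only on a set of $\mu$-measure at most $1/k$. The error from the drift is at most $2\eps/\sqrt k$ where $T<\eps\sqrt k$, and at most $2T\le2T^2/(\eps\sqrt k)$ elsewhere.

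\medskip\noindent\emph{Step 2: coupling one block.}
Let $\tilde L$ be the sum of the $\zeta_i$ over $\lfloor n_q/4\rfloor$ individuals from each population. Its covariance $\tilde\Sigma$ satisfies $\tilde\Sigma\le\Sigma_d/4$ and $\tr(\Sigma_d/4-\tilde\Sigma)\le C\eps^2$. Let $\kappa_j$ be its eigenvalues in decreasing order, with orthonormal eigenvectors $f_j$. Lemma \ref{spec} gives $\kappa_j\le Cj^{-2}$.

Let $P_N$ be the orthogonal projection onto the span of $\{f_j:j\ge N\}$, and let $P'$ be the orthogonal projection onto $P_N\mathcal S_k$. Then $|(P_N-P')\zeta_i|_d\le\dist(\zeta_i,\mathcal S_k)$. By \eqref{approx},
\[
\sum_i\EE|P_N\zeta_i|_d^6\le C\eps^4\big(\tr(P'\tilde\Sigma)+k^{-2}\tr(P_N\tilde\Sigma)\big)\le C\eps^4(kN^{-2}+k^{-2}N^{-1}).
\]
For $k=\lceil N^{1/3}\rceil$ this is at most $C\eps^4N^{-5/3}$.

Fix $\theta=11/20$, so that $1/2<\theta<5/9$. Minkowski's inequality gives
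\[
\Big(\sum_i\EE\Big(\sum_jj^\theta\langle\zeta_i,f_j\rangle^2\Big)^3\Big)^{1/3}\le C\eps^{4/3}\sum_{N=1,2,4,\dots}N^{\theta-5/9}\le C\eps^{4/3}.
\]
Apply Lemma \ref{transport} to the vector $\xi$ with coordinates $\xi_j=\langle\tilde L,f_j\rangle/\sqrt{\kappa_j}$, for those $j$ with $\kappa_j\ge\eps^2$. Take $\sigma_j=j^\theta\kappa_j$. Then $\tr\sigma\le C$ and $M_6\le C\eps^4$, so
\begin{equation}\label{W2}
\EE|\sigma(\xi-Z)|^2\le C\eps^2 .
\end{equation}
Each coordinate $\xi_j$ has variance one and is a sum of independent terms bounded by $C$. Hence $\xi_j=\OO(1)$.

Complete $Z$ with independent standard normal coordinates, and put $\tilde G=\sum_j\sqrt{\kappa_j}Z_jf_j$. Let $P$ project onto the directions with $\kappa_j<\eps^2$. We have $\tr(P\tilde\Sigma)\le\sum_j(\eps^2\wedge Cj^{-2})\le C\eps$. Rosenthal's inequality in Hilbert space then gives
\begin{equation}\label{high}
|P\tilde L|_d^2+|P\tilde G|_d^2=\OO(\eps),\qquad|\tilde L|_d+|\tilde G|_d=\OO(1).
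\end{equation}

\medskip\noindent\emph{Step 3: separating the horizon from the data.}
Represent each observation $(X_i,\delta_i)$ as a function of a uniform variable $U_i$, with $X_i$ nondecreasing in $U_i$. Call the intersection of a population and a block a \emph{cell}. Let $\mathcal M$ be generated by the largest value $U^*$ of the $U_i$, and its index $i^*$, in each nonempty cell. Then $d$ is $\mathcal M$-measurable, and the blocks are independent given $\mathcal M$.

Take new independent uniform variables $U_i''$. In each cell, set $U_i'=U_i''$ if $i=i^*$ or $U_i''>U^*$, and set $U_i'=U_i$ otherwise. Given $\mathcal M$, the $U_i$ with $i\ne i^*$ are independent and uniform on $[0,U^*]$. So the $U_i'$ are independent, uniform on $[0,1]$, and independent of $\mathcal M$.

In one cell, at least $j$ of the $U_i''$ exceed $U^*$ only if the $j$ largest among all the $U_i,U_i''$ are new variables. This has probability at most $2^{-j}$. The number of altered observations is therefore $\OO(1)$.

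Form $\tilde L^b$ from the $U_i'$ of $\lfloor n_q/4\rfloor$ fixed individuals in each cell of block $b$. By \eqref{approx}, $|L^b-\tilde L^b|_d=\OO(\eps)$. Given $d$, construct $\xi^b,Z^b,\tilde G^b$ as in Step 2, with separate randomization for each block. Add to $\tilde G^b$ an independent $N(0,\Sigma_d/4-\tilde\Sigma)$ vector to obtain $G^b$. Then $|G^b-\tilde G^b|_d=\OO(\eps)$.

Let $\mathcal B_b$ be generated by $\mathcal M$ and all the variables attached to block $b$. Assertions (a) and (b) hold by construction.

\medskip\noindent\emph{Step 4: the squared norms.}
Replacing $\sum_bL^b$ by $\sum_b\tilde L^b$ changes the squared norm by at most
\[
\sum_{b,b'}|L^b-\tilde L^b|_d\,|L^{b'}+\tilde L^{b'}|_d.
\]
Each term is $\OO(\eps)$. The same holds for $G^b$ and $\tilde G^b$. Since $\kappa_j=\sigma_jj^{-\theta}$,
\begin{align*}
\bigg|\Big|\sum_b\tilde L^b\Big|_d^2-\Big|\sum_b\tilde G^b\Big|_d^2\bigg|
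&\le\sum_{b,b'}|\sigma(\xi^b-Z^b)|\Big(\sum_{j:\kappa_j\ge\eps^2}j^{-2\theta}(\xi_j^{b'}+Z_j^{b'})^2\Big)^{1/2}\\
&\quad+4\sum_b\big(|P\tilde L^b|_d^2+|P\tilde G^b|_d^2\big).
\end{align*}
The square root is $\OO(1)$ because $2\theta>1$. By \eqref{W2}, \eqref{high} and H\"older's inequality, every term has $L^{3/2}$ norm at most $C\eps$. Each term in this step depends only on $\mathcal M$ and at most two blocks. This proves (c). \qed

\subsection{Proof of Lemma \ref{gauss}}

General comparison and anti-concentration bounds for Gaussian norms are given in \cite{GNSU}. We need conditional and quantile versions, which we derive by the usual Gaussian integration by parts.

Part (a) follows from $F(Z)\ge Z_1^2/A$ and $\|F(Z)\|_p\le Cp$.

Put $N(z)=\sum_j\lambda_j^{2/3}z_j^2$, so that $\|N(Z)\|_p\le Cp$. H\"older's inequality gives $F^4\le|\nabla F|^2N^3$. Let $\mathbf v=\nabla F/|\nabla F|^2$. We have
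\[
\langle z,\mathbf v\rangle=\frac{2F}{|\nabla F|^2},\qquad|\dv\mathbf v|\le\frac C{|\nabla F|^2},\qquad|\langle z',\nabla F(z)\rangle|\le2\sqrt{F(z)F(z')}.
\]
On $\{F\ge c_\alpha/2\}$, both $F$ and $N$ are bounded below. Hence on this set
\begin{equation}\label{field}
|\mathbf v|+|\langle z,\mathbf v\rangle|+|\dv\mathbf v|\le CN^3,\qquad|\langle z',\mathbf v\rangle|\le CN^3F(z')^{1/2}.
\end{equation}
For a Gaussian density $\phi$, a polynomial $R$ and $x>0$, the divergence theorem gives
\begin{equation}\label{ibp}
\int_{F=x}\frac{R\phi}{|\nabla F|}=-\int_{F>x}\dv(R\phi\mathbf v).
\end{equation}
For $R=1$, the left side is the density of $F$ at $x$ under $\phi$.

\medskip\noindent\emph{Part (b).}
Let $F$ be built from $\lambda+t(\lambda'-\lambda)\in\mathcal A$, and let $x(t)$ be its upper $\alpha$-quantile. Discard the coordinates where both sequences vanish. Put $R(z)=\sum_j(\lambda_j'-\lambda_j)z_j^2$, and let $\phi$ be the standard Gaussian density. The function $x$ is continuous on $[0,1]$. For $0<t<1$, implicit differentiation gives
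\[
x'(t)=\int_{F=x(t)}\frac{R\phi}{|\nabla F|}\Big/\int_{F=x(t)}\frac{\phi}{|\nabla F|}.
\]
By the Gaussian isoperimetric inequality, $\int_{F=x(t)}\phi\ge c\min(\alpha,1-\alpha)$. On this surface $|\nabla F|\le C\sqrt\beta$. So the denominator is at least $c\alpha\beta^{-1/2}$.

Gaussian moment bounds give $\|R\|_p+\|\nabla R\|_p\le Cp\,\eta(\lambda,\lambda')$. Apply \eqref{ibp}, \eqref{field} and H\"older's inequality with exponent $\beta$. The numerator is then at most
\[
C\alpha^{1-1/\beta}\beta^4\eta(\lambda,\lambda')\le C\alpha\beta^4\eta(\lambda,\lambda')
\]
in absolute value. Integrating over $t$ proves (b).

\medskip\noindent\emph{Part (c).}
Given $(Z'',Y)$, the vector $Z$ has a Gaussian density with logarithmic gradient $-2Z'$. By \eqref{ibp} and \eqref{field}, the conditional density of $F(Z)$ on $[c_\alpha/2,\infty)$ is at most
\[
\Psi=C\,\EE\big[\one\{F(Z)>c_\alpha/2\}N(Z)^3(1+F(Z')^{1/2})\mid Z''\big].
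\]
By (a) and Markov's inequality, $\|\Psi\|_3\le C\PP(F(Z)>c_\alpha/2)^{1/6}\le C\beta^{-5}$. The probability in (c) is at most $2\EE[|Y|\Psi]\le C\beta^{-5}\|Y\|_{3/2}$. \qed

\end{document}
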